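# A necessary and sufficient condition for the exponential stability of primal-dual dynamics for convex-concave problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine when the primal-dual gradient flow of a closed convex-concave function on $\mathbb R^n\times\mathbb R^d$ that has a saddle point is globally exponentially stable. Smoothness, strong convexity, bilinear coupling, and uniqueness are not assumed. The condition is static: a duality gap, evaluated on single-frequency oscillations, must grow quadratically. For each problem, the growth constant determines the worst-case time needed to halve the distance to the saddle points, up to a factor of order $\min(n,d)$. This order is sharp. We also prove that the primal and dual time scales affect neither convergence nor exponential stability. In the norm weighted by the time scales, speeding up either variable lengthens the halving time at most tenfold. For convex objectives with Lipschitz gradients under linear equality constraints, the condition reduces to quadratic growth on the feasible set and along the singular vectors of the constraint matrix. For semialgebraic problems, convergence of all trajectories implies a polynomial rate, and stability is decidable when the data are rational.

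*Index Terms*—Convex-concave problems, exponential stability, gradient flow dynamics, primal-dual methods, time scales.

## I. INTRODUCTION

Consider the convex-concave saddle point problem

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ \mathcal L(x,y) \tag{1}$$

with $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^d$, and the Primal-Dual (PD) dynamics

$$\dot x\in-\alpha_1\,\partial_x\mathcal L(x,y),\qquad \dot y\in-\alpha_2\,\partial_y(-\mathcal L)(x,y) \tag{2}$$

with time scales $\alpha_1,\alpha_2>0$. The subdifferentials include the normal cones of $\mathcal X$ and $\mathcal Y$, so (2) covers projected flows. The leading example is the Lagrangian $\mathcal L=f(x)+y^T(Ex-q)$ of

$$\text{minimize } f(x)\quad\text{subject to } Ex=q. \tag{3}$$

These dynamics go back to [1], and they may oscillate forever, as they do for $\mathcal L=xy$. Various forms of strict convexity guarantee convergence [2]–[4]. For twice differentiable functions, the limiting oscillations were shown in [5] to obey linear differential equations; a related result for contraction semigroups is in [6]. Exponential stability has been proved for particular Lagrangians in which full or partial strong convexity, or an augmentation term, supplies curvature [7]–[12]. We know of no criterion that covers all convex-concave functions.

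The role of the time scales is also understood only in special cases. Separating them can stabilize nonconvex games [13], [14]. For (3) with an $m$-strongly convex and $L$-smooth $f$, Ozaslan and Jovanović [10] proved that the rate is at least $\min(\alpha_1m/4,\ \alpha_2\underline\sigma^2/L)$, where $\underline\sigma$ is the smallest nonzero singular value of $E$. They offered this as a case study toward understanding time scales in general convex-concave problems.

In this paper, we answer both questions for every closed convex-concave function in finite dimensions that has a saddle point. We show that exponential stability is equivalent to an inequality that involves only values of $\mathcal L$, and that this inequality bounds the decay time from both sides. We then show that no choice of $\alpha_1$ and $\alpha_2$ can create or destroy stability, and we describe how the decay time can depend on them.

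The criterion is a nonlinear counterpart of the Hautus test [15] and of the Gearhart–Prüss theorem [16], [17]. Those results rest on superposition, which (2) lacks. Convexity still allows a trajectory to be averaged with nonnegative weights, as in nonlinear ergodic theory [18]. We show that a slowly decaying trajectory must concentrate part of its energy near one frequency, and that nonnegative weights suffice to extract it.

Section II gives background and Section III states the results. The proofs are in Section IV, examples are in Section V, and Section VI contains closing remarks.

*Notation:* We write $z=(x,y)$, $w=(u,v)$, $\mathcal Z=\mathcal X\times\mathcal Y$, and $N=\min(n,d)\ge1$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathcal N(E)$ is the null space of $E$.

## II. BACKGROUND

*Assumption 1:* The sets $\mathcal X$ and $\mathcal Y$ are convex and $\mathcal L$ is finite on $\mathcal Z$. For every $(x,y)\in\mathcal Z$, the functions $\mathcal L(\cdot,y)$ and $-\mathcal L(x,\cdot)$, extended by $+\infty$ outside $\mathcal X$ and $\mathcal Y$, are convex and lower semicontinuous. The set $\mathcal Z^\star$ of saddle points is nonempty and, to exclude a trivial case, differs from $\mathcal Z$.

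The operator $\partial_x\mathcal L\times\partial_y(-\mathcal L)$ is then maximal monotone, its domain is dense in $\mathcal Z$, and $\mathcal Z^\star=\mathcal X^\star\times\mathcal Y^\star$ is closed and convex [19, Secs. 34–37]. From each point of the domain, (2) has a unique Lipschitz solution on $[0,\infty)$, which we call a *trajectory*. The distance between two trajectories is nonincreasing [20, Thm. 3.1] in the norm

$$\|z\|_\alpha^2=\|x\|^2/\alpha_1+\|y\|^2/\alpha_2 .$$

Let $\operatorname{dist}(z)$ be the distance from $z$ to $\mathcal Z^\star$ in this norm. It is nonincreasing along trajectories. Comparison with the saddle point nearest to $z(t)$ gives $\|z(s)-z(t)\|_\alpha\le2\operatorname{dist}(z(t))$ for $s\ge t$. Hence, if the distance tends to zero, the trajectory converges to a single saddle point at the same rate.

We say that a trajectory *survives until* $t$ if $\operatorname{dist}(z(t))>\frac12\operatorname{dist}(z(0))$. The *half-life* of (2) is

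$$T(\alpha)=\sup\{t:\ \text{some trajectory survives until } t\}\in(0,\infty]. \tag{4}$$

Global exponential stability means that $\operatorname{dist}(z(t))\le ce^{-\rho t}\operatorname{dist}(z(0))$ for some $c,\rho>0$ and all trajectories. It holds if and only if $T(\alpha)<\infty$, in which case we may take $c=2$ and $\rho=(\ln2)/T(\alpha)$.

## III. MAIN RESULTS

A *mode* consists of a center $\bar z=(\bar x,\bar y)$, an amplitude $\zeta=(\xi,\eta)$, and a frequency $\omega\ge0$ such that the rectangle

$$Q=\{(\bar x+a\xi,\ \bar y+b\eta):\ |a|\le1,\ |b|\le1\}$$

is contained in $\mathcal Z$ but not in $\mathcal Z^\star$. Its *size* is $R=\max_{z\in Q}\operatorname{dist}(z)$ and its *gap* is

$$G=\sup\Big\{\mathcal L(\bar x+a\xi,v)-\mathcal L(u,\bar y+b\eta)+\frac{b\omega}{\alpha_1}\xi^T(u-\bar x)-\frac{a\omega}{\alpha_2}\eta^T(v-\bar y)\Big\}. \tag{5}$$

The supremum is over $|a|,|b|\le1$ and over all $w\in\mathcal Z$ within $\|\cdot\|_\alpha$-distance $R$ of $Q$. The choice $a=b=0$, $w=\bar z$ shows that $G\ge0$. Let

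$$\Lambda(\alpha)=\inf_{\text{modes}}\ G/R^2 .$$

For $\zeta=0$, $G$ is a localized duality gap. Growth conditions on such gaps yield linear convergence of discrete-time methods [21], [22], but they do not suffice for (2). For $\|\xi\|^2/\alpha_1=\|\eta\|^2/\alpha_2>0$, $G$ is the largest such gap on $Q$ after a multiple of $\xi^T(x-\bar x)\,\eta^T(y-\bar y)$ is subtracted from $\mathcal L$. It thus measures how far $\mathcal L$ is from containing an undamped copy of $xy$.

*Theorem 1:* Let Assumption 1 hold.

(i) All trajectories of (2) converge to saddle points if and only if $G>0$ for every mode.

(ii) Dynamics (2) are globally exponentially stable if and only if $\Lambda(\alpha)>0$. Moreover, for an absolute constant $C$,

$$\frac{1}{24\,\Lambda(\alpha)}\ \le\ T(\alpha)\ \le\ \frac{C\,N}{\Lambda(\alpha)} . \tag{6}$$

(iii) For every $N$, some problem with $n=d=N$ has $\Lambda>0$ and $T\ge N/(20\Lambda)$.

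Part (i) is a nonsmooth relative of the descriptions of limiting oscillations in [5], [6]. The main content is part (ii). Our proof gives $C=3\cdot10^7$, which we have not optimized. For the strongly convex problems of [10], the explicit rate obtained there is much sharper than (6).

The next result does not depend on the dimension.

*Theorem 2:* Let Assumption 1 hold. If all trajectories converge to saddle points for one pair of time scales, they do so for every pair. For any two pairs $\alpha$ and $\beta$,

$$T(\beta)\ \le\ 10\,\max(\alpha_1/\beta_1,\ \alpha_2/\beta_2)\ T(\alpha). \tag{7}$$

In particular, global exponential stability does not depend on the time scales. When it holds, there is a set $\mathcal C\subset(0,\infty)^2$ such that, for all $\alpha$,

$$\Phi(\alpha)\le\frac1{T(\alpha)}\le20\,\Phi(\alpha),\qquad \Phi(\alpha):=\inf_{c\in\mathcal C}\,(c_1\alpha_1+c_2\alpha_2). \tag{8}$$

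The minimum of two linear functions found in [10] is thus an instance of a general law. Section IV-G shows that every finite set $\mathcal C$ occurs on any compact range of ratios $\alpha_2/\alpha_1$.

For problem (3), Theorem 1 shows exactly how much of strong convexity is needed.

*Corollary 1:* Let $f$ be convex with a Lipschitz gradient, let $E$ be arbitrary, and let (3) have a nonempty solution set $\mathcal X^\star$ and optimal value $f^\star$. The PD dynamics of its Lagrangian are globally exponentially stable if and only if, for some $\mu>0$,

(a) $f(x)-f^\star\ge\mu\min_{x^\star\in\mathcal X^\star}\|x-x^\star\|^2$ whenever $Ex=q$;

(b) $f(x^\star+\xi)+f(x^\star-\xi)-2f^\star\ge\mu\|\xi\|^2$ for all $x^\star\in\mathcal X^\star$ and all eigenvectors $\xi$ of $E^TE$ with nonzero eigenvalue.

A mode has finitely many parameters. Real algebraic geometry therefore applies to it, even when the trajectories oscillate.

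*Corollary 2:* Let Assumption 1 hold and let $\mathcal L$ have a semialgebraic graph. If all trajectories converge to saddle points, then each satisfies $\operatorname{dist}(z(t))=O(t^{-\theta})$ for some $\theta>0$. If the graph is described by polynomials with rational coefficients, then convergence of all trajectories and global exponential stability are both decidable.

## IV. PROOFS OF MAIN RESULTS

Substituting $(\sqrt{\alpha_1}x,\sqrt{\alpha_2}y)$ for $(x,y)$ reduces the time scales to $(1,1)$, which we assume unless stated otherwise. We use two further rescalings. Replacing $\mathcal L(z)$ by $\mathcal L(rz)/r^2$ divides distances by $r$ and gaps by $r^2$. Replacing $\mathcal L$ by $\lambda\mathcal L$ divides times by $\lambda$ and multiplies frequencies and gaps by $\lambda$.

For almost all $t$ and all $(u,v)\in\mathcal Z$, a trajectory satisfies

$$\begin{aligned}\mathcal L(x,v)&\le\mathcal L(x,y)+\dot y^T(v-y)\\ -\mathcal L(u,y)&\le-\mathcal L(x,y)+\dot x^T(u-x).\end{aligned} \tag{9}$$

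Adding these inequalities compares the trajectory with any Lipschitz curve $\hat z=(\hat x,\hat y)$ in $\mathcal Z$, in the manner of [23]. For general time scales, the result is

$$\tfrac12\tfrac{d}{dt}\|z-\hat z\|_\alpha^2\le\mathcal L(\hat x,y)-\mathcal L(x,\hat y)-\langle\dot{\hat z},z-\hat z\rangle_\alpha . \tag{10}$$

We will start trajectories at $\hat z(0)$. If this point is outside the domain of the operator, we start at a sufficiently close point of the domain. The conclusions are strict inequalities and are not affected.

Sections IV-A to IV-D relate modes to slow trajectories and prove the stability criteria. Section IV-E treats time scales, Section IV-F treats problem (3), and Section IV-G establishes tightness.

### A. Intervals with little dissipation

Suppose that $\operatorname{dist}^2(z(t))$ decreases by at most $\epsilon$ on an interval $I$ that starts at $0$. We *center* the problem by placing the origin at the saddle point nearest to $z(0)$ and setting $\mathcal L(0,0)=0$. Then $\mathcal L(0,v)\le0\le\mathcal L(u,0)$ and, on $I$,

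$$\|z(0)\|^2-\epsilon\le\operatorname{dist}^2(z)\le\|z\|^2\le\|z(0)\|^2 . \tag{11}$$

With $D_1=\mathcal L(x,y)-\dot y^Ty$ and $D_2=-\mathcal L(x,y)-\dot x^Tx$, (9) becomes

$$\mathcal L(x,v)\le\dot y^Tv+D_1,\qquad-\mathcal L(u,y)\le\dot x^Tu+D_2 . \tag{12}$$

Taking $u=v=0$ gives $D_1,D_2\ge0$. Each is therefore at most $D:=D_1+D_2=-\dot z^Tz$.

To handle nonunique saddle points, let

$$e(z):=\|z\|^2-\operatorname{dist}^2(z)=\sup_{p\in\mathcal Z^\star}\,(2p^Tz-\|p\|^2).$$

Since $\mathcal Z^\star$ is a product, $e(z)=e_1(x)+e_2(y)$, where $e_1$ and $e_2$ are convex, nonnegative, and zero at the origin. By (11),

$$\int_ID\,dt\le\epsilon/2,\qquad e(z(t))\le\epsilon\ \text{ for } t\in I. \tag{13}$$

### B. From modes to slow trajectories

*Lemma 1:* For every mode and every $t_1\ge0$ with $24Gt_1<R^2$, some trajectory survives until $t_1$. If $G=0$, some trajectory does not approach $\mathcal Z^\star$.

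*Proof:* Choosing $a,b\in\{\pm1\}$ and $w=(\bar x+a\xi,\bar y+b\eta)$ in (5) gives $\omega\,\big|\|\xi\|^2-\|\eta\|^2\big|\le G$.

Now let $\hat z=(\bar x+a\xi,\bar y+b\eta)$ with $a=\cos(\omega t+\theta)$ and $b=\sin(\omega t+\theta)$, and let $z(0)=\hat z(0)$. The right side of (10) equals the expression in (5) at $w=z$, plus $\omega ab(\|\eta\|^2-\|\xi\|^2)$. It is at most $3G/2$ as long as $\|z-\hat z\|\le R$. Hence

$$\|z(t)-\hat z(t)\|^2\le3Gt<R^2/8,\qquad 0\le t\le t_1 .$$

Let $R_1$ be the largest value of $\operatorname{dist}(\hat z)$ over all phases. We have $R_1^2\ge R^2/2$, because $\mathcal Z^\star$ is a product and each of $a$ and $b$ takes all values in $[-1,1]$. Choose $\theta$ so that $\operatorname{dist}(\hat z(t_1))=R_1$. Then

$$\operatorname{dist}(z(t_1))>R_1-R/\sqrt8\ge R_1/2\ge\operatorname{dist}(z(0))/2 .$$

If $G=0$, then $\|z-\hat z\|$ never increases, while $\operatorname{dist}(\hat z(t))=R_1$ at arbitrarily large times. ∎

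### C. From slow trajectories to modes

*Lemma 2:* Suppose that a trajectory with $\operatorname{dist}(z(0))=r$ survives until $t_1>0$. Then there is a mode whose rectangle lies in the ball of radius $4r$ about $z(0)$ and for which, with $C=3\cdot10^7$,

$$\min(R,\|\zeta\|)\ge\frac{r}{200\sqrt N},\qquad R\le r,\qquad G\le\frac{CN}{t_1}R^2 .$$

*Proof:* Let $K=75000N$ and $\epsilon=2/K$. We rescale so that $r=1$ and $t_1=4K$. The last claim then follows from $G\le99R^2$.

*Step 1: A nearly stationary interval.* Let

$$V(h)=\tfrac12\int_0^1\!\!\int_0^1\|z(s+h)-z(t+h)\|^2\,ds\,dt .$$

The integrand is nonincreasing in $h$, since time shifts of $z$ are trajectories. Also $V\le1$, since $V$ is the variance of a curve in a unit ball. Thus $\operatorname{dist}^2(z(h))+V(h)$ is nonincreasing with values in $[0,2]$, and it drops by at most $\epsilon$ on one of the $K$ consecutive intervals of length four in $[0,t_1]$.

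We shift time so that this interval is $I=[0,4]$, and center the problem as in Section IV-A. Then $1/2\le\|z\|\le1$ on $I$. The new origin is within distance $3$ of the original initial point.

*Step 2: Fourier coefficients control all weighted averages.* Let $\phi$ be the continuous function that vanishes outside $[0,4]$, equals $1$ on $[1,3]$, and is affine on $[0,1]$ and $[3,4]$. Set

$$M=\max_{\omega\ge0}\Big\|\int\phi(t)z(t)e^{-j\omega t}dt\Big\|,\qquad M_1=\sqrt{M^2+\epsilon}.$$

We claim that every measurable $\psi:[0,1]\to\mathbb R^k$ with $\|\psi(s)\|\le1$, for any $k$, satisfies

$$\Big\|\int_0^1z(s+h)\,\psi(s)^Tds\Big\|_F\le M_1,\qquad 0\le h\le3 . \tag{14}$$

The square of the left side is

$$W(h)=\int_0^1\!\!\int_0^1z(s+h)^Tz(t+h)\;\psi(s)^T\psi(t)\,ds\,dt,$$

and

$$z(s+h)^Tz(t+h)=\tfrac12\big(\|z(s+h)\|^2+\|z(t+h)\|^2\big)-\tfrac12\|z(s+h)-z(t+h)\|^2 .$$

Both terms are monotone in $h$. For $h\in[0,3]$, the first varies by at most the drop of $\operatorname{dist}^2(z)$ on $I$. The variation of the second, integrated over $s$ and $t$, is at most the drop of $V$. Therefore $W$ varies by at most $\epsilon$ on $[0,3]$.

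For $h\in[1,2]$, we may replace $z$ by $\phi z$ in (14). Plancherel's theorem then gives

$$\int_1^2W\,dh\le\int_{\mathbb R}\Big\|\int_0^1(\phi z)(s+h)\,\psi(s)^Tds\Big\|_F^2dh\le M^2\!\int_0^1\|\psi\|^2ds\le M^2 .$$

So $W\le M^2$ at some point of $[1,2]$, and (14) follows. Detecting a large Fourier coefficient through correlations in this way is familiar from additive combinatorics [24].

*Step 3: Some Fourier coefficient is large.* Add the first inequality of (12) at time $s$ with $v=y(t)$ to the second at time $t$ with $u=x(s)$. The values of $\mathcal L$ cancel, leaving

$$0\le\dot x(t)^Tx(s)+\dot y(s)^Ty(t)+D(s)+D(t).$$

Integration over $0\le s\le t\le1$ yields

$$\int_0^1\big(\|x\|^2-\|y\|^2\big)\le x(1)^T\!\!\int_0^1x-y(0)^T\!\!\int_0^1y+\frac\epsilon2\le2M_1 ,$$

where we used (14) with $\psi=1$, and $\epsilon\le M_1$. Integration over $0\le t\le s\le1$ gives the same bound with $x$ and $y$ exchanged.

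Next, (14) with $\psi=y$ gives

$$\int_0^1\|y\|^2=\operatorname{trace}\int_0^1yy^T\le\sqrt d\,\Big\|\int_0^1yy^T\Big\|_F\le\sqrt d\,M_1,$$

and likewise $\int_0^1\|x\|^2\le\sqrt n\,M_1$. Together,

$$\tfrac14\le\int_0^1\|z\|^2\le(2\sqrt N+2)M_1\le4\sqrt N\,M_1 .$$

Hence $M_1^2\ge1/(256N)\ge145\epsilon$, that is, $M^2\ge144\epsilon$.

*Step 4: Extraction of the mode.* Let $\omega$ attain the maximum that defines $M$, and put

$$\bar z=\tfrac16\!\int\!\phi z,\qquad\xi=\tfrac16\!\int\!\phi x\cos(\omega t+\theta),\qquad\eta=\tfrac16\!\int\!\phi y\sin(\omega t+\theta).$$

The values of $\|\zeta\|^2$ for $\theta=0$ and $\theta=\pi/2$ add up to $M^2/36$. We take the larger one, so $\|\zeta\|^2\ge M^2/72\ge2\epsilon$.

For $|a|,|b|\le1$, the weights

$$k_a=\tfrac16\phi\,\big(1+a\cos(\omega t+\theta)\big),\qquad l_b=\tfrac16\phi\,\big(1+b\sin(\omega t+\theta)\big)$$

lie between $0$ and $\phi/3$, and $\int\phi/3=1$. Thus $\bar x+a\xi=\int k_ax$ and $\bar y+b\eta=\int l_by$ are averages of the trajectory and the origin. In particular, $Q\subseteq\mathcal Z$.

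Let $R_0=\max_{z\in Q}\|z\|$. Jensen's inequality, applied to each component, gives $R_0\le1$ and, by (13), $e\le\epsilon$ on $Q$. Since $R_0\ge\|\zeta\|$,

$$\epsilon\le R_0^2/2\le R_0^2-\epsilon\le R^2\le R_0^2\le1,\qquad M_1^2\le72.5\,R_0^2 . \tag{15}$$

This proves all claims except the bound on $G$.

Integration by parts gives

$$\int k_a\dot y=a\omega\eta-\tfrac16\int\dot\phi\,\big(1+a\cos(\omega t+\theta)\big)\,y .$$

The last term has norm at most $2M_1/3$, by (14) with $h=0$ and $h=3$. In the same way, $\|\int l_b\dot x+b\omega\xi\|\le2M_1/3$.

We now average the two inequalities in (12) with weights $k_a$ and $l_b$. The remaining mass goes to the origin, where $\mathcal L(0,v)\le0$ and $-\mathcal L(u,0)\le0$. Jensen's inequality and (13) give

$$\mathcal L(\bar x+a\xi,v)-\mathcal L(u,\bar y+b\eta)+\omega(b\,\xi^Tu-a\,\eta^Tv)\le\tfrac{2\sqrt2}3M_1\|w\|+\tfrac\epsilon3 . \tag{16}$$

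If $w$ is within distance $R$ of $Q$, then $\|w\|\le2R_0$. By (15), the right side is then at most $16.5R_0^2\le33R^2$.

Taking $a=\pm1$, $b=0$, and $w=(\bar x+a\xi,\bar y)$ in (16) gives $\omega|\eta^T\bar y|\le33R^2$. Symmetrically, $\omega|\xi^T\bar x|\le33R^2$. The expression in (5) differs from the left side of (16) by $\omega(a\,\eta^T\bar y-b\,\xi^T\bar x)$, so $G\le99R^2$. ∎

### D. The stability criteria

Lemmas 1 and 2 give the two inequalities in (6), and hence Theorem 1(ii). Lemma 1 also gives necessity in Theorem 1(i).

For sufficiency, suppose that all gaps are positive, and fix a trajectory. Lemma 2, applied to any of its time shifts, produces rectangles in one closed ball $\mathbb B$. Let $g(\delta)$ be the smaller of $1$ and the infimum of $G$ over modes with $Q\subseteq\mathbb B$ and $\min(R,\|\zeta\|)\ge\delta$. We show that $g(\delta)>0$ for $\delta>0$.

Otherwise, there are such modes with $G_k\to0$ and $(\bar z_k,\zeta_k,R_k)\to(\bar z,\zeta,R)$, where $\zeta\ne0$ and $R>0$. Let $Q$ be the limit rectangle. Each $w\in\mathcal Z$ at distance less than $R$ from $Q$ is admissible in (5) for large $k$. For such a $w$, the two terms of (5) that contain $\mathcal L$ are bounded below, by lower semicontinuity.

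Choose $w$ so close to $\bar z+\zeta$ that $\zeta^T(w-\bar z)>0$, and take $(a,b)=(-1,1)$. The remaining terms of (5) equal $\omega_k\zeta_k^T(w-\bar z_k)$. So $\omega_k$ is bounded, and we may assume that $\omega_k\to\omega$.

Lower semicontinuity now shows that $Q\subseteq\mathcal Z$, and that the expression in (5) for the limit mode is nonpositive whenever $w$ is at distance less than $R$ from $Q$. Concavity in $w$ extends this to distance $R$. The limit mode has zero gap, a contradiction.

By Lemma 2, the trajectory therefore halves any distance $r>0$ within time

$$CNr^2\big/g\big(r/(200\sqrt N)\big). \tag{17}$$

It converges, which proves Theorem 1(i).

For Corollary 2, note that $\mathcal Z^\star$, $R$, $G$, and $g$ are defined from the graph of $\mathcal L$ by first-order formulas over the reals. The positive function $g$ is thus semialgebraic, so $g(\delta)\ge\delta^p$ for some $p>2$ and all small $\delta$ [25, Ch. 2]. Summing (17) over successive halvings gives $\operatorname{dist}(z(t))=O(t^{-1/(p-2)})$.

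For decidability, Theorem 2 lets us take $\alpha=(1,1)$ in the original coordinates. The conditions in Theorem 1(i) and (ii) are then first-order sentences with rational coefficients, and Tarski's procedure [26] decides them.

### E. Change of time scales

We prove Theorem 2. Rescaling the variables makes $\beta=(1,1)$. Since $T(\lambda\alpha)=T(\alpha)/\lambda$, and since the roles of $x$ and $y$ can be exchanged, we may take $\alpha=(1,\kappa^2)$ with $0<\kappa\le1$. We write $\operatorname{dist}_\alpha$ for the distance in $\|\cdot\|_\alpha$ and keep $\operatorname{dist}$ for the Euclidean one.

Let $0<t_1<T(\beta)/10$, so that some $\beta$-trajectory $z$ survives until $10t_1$. The interval $[0,10t_1]$ contains $k=\lfloor10/\kappa\rfloor\ge9/\kappa$ consecutive intervals of length $\kappa t_1$. On one of them, $\operatorname{dist}^2(z)$ retains at least the fraction $4^{-1/k}\ge1-\epsilon$ of its value, where $\epsilon=0.16\kappa$. We shift this interval to $I=[0,\kappa t_1]$, center the problem, and rescale so that $\|z(0)\|=1$.

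The curve

$$\hat z(t)=\big(x(\kappa t),\ \kappa\,y(\kappa t)\big)$$

lies in $\mathcal Z$. Let $w=(u,v)$ be the $\alpha$-trajectory with $w(0)=\hat z(0)$. Concavity and $\mathcal L(u,0)\ge0$ give $\mathcal L(u,\kappa y)\ge\kappa\mathcal L(u,y)$. By (10) and (12), with $z$, $\dot z$, and $D$ evaluated at $\kappa t$,

$$\begin{aligned}\tfrac12\tfrac d{dt}\|w-\hat z\|_\alpha^2&\le\mathcal L(x,v)-\kappa\mathcal L(u,y)-\kappa\dot x^T(u-x)-\dot y^T(v-\kappa y)\\&\le D_1+\kappa D_2-\kappa D\ \le\ D .\end{aligned}$$

By (13), $\|w(t_1)-\hat z(t_1)\|_\alpha^2\le\epsilon/\kappa=0.16$. Convexity gives $e_2(\kappa y)\le\kappa e_2(y)$, so, with $z=z(\kappa t_1)$,

$$\operatorname{dist}_\alpha^2(\hat z(t_1))=\|z\|^2-e_1(x)-\frac{e_2(\kappa y)}{\kappa^2}\ge\operatorname{dist}^2(z)-\Big(\frac1\kappa-1\Big)e(z)\ge1-\frac\epsilon\kappa .$$

Therefore

$$\operatorname{dist}_\alpha(w(t_1))\ge\sqrt{0.84}-0.4>0.51, \tag{18}$$

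while $\operatorname{dist}_\alpha(w(0))\le\|\hat z(0)\|_\alpha=1$. Thus $w$ survives until $t_1$, which proves (7).

If a $\beta$-trajectory does not converge to a saddle point, its distance has a positive limit. After a time shift we may then take $I=[0,\infty)$. In that case (18) holds for all $t_1$, and $w$ does not converge to a saddle point either.

Finally, let $\mathcal C$ consist of the pairs $(1/\beta_1,1/\beta_2)/(2T(\beta))$ for all $\beta$. The choice $\beta=\alpha$ gives the first inequality in (8). Bounding the maximum in (7) by a sum gives the second. This is the usual passage from quasi-concave to concave functions [27].

### F. Linear equality constraints

We prove Corollary 1. Moving a saddle point to the origin and absorbing an affine term into $f$ changes neither (a) nor (b). So we assume that $\mathcal L=f(x)+y^TEx$ with $f\ge f(0)=0$. Then $\mathcal X^\star=\{x\in\mathcal N(E):f(x)=0\}$ and $\mathcal Y^\star=\mathcal N(E^T)$. The case $\mathcal L=0$ is trivial.

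At $w=(\bar x+p,\bar y+p')$, the expression in (5) equals

$$\begin{aligned}&f(\bar x+a\xi)-f(\bar x+p)+p'^TE\bar x-p^TE^T\bar y+a\,\bar y^TE\xi-b\,\eta^TE\bar x\\&\qquad+a\,p'^T(E\xi-\omega\eta)-b\,p^T(E^T\eta-\omega\xi).\end{aligned} \tag{19}$$

*Necessity.* For feasible $x\notin\mathcal X^\star$, the mode with $\bar z=(x,0)$ and $\zeta=0$ has $G\le f(x)$. This gives (a) with $\mu=\Lambda$. If $E^TE\xi=\sigma^2\xi$ with $\sigma>0$, take $\bar z=(x^\star,0)$, $\eta=E\xi/\sigma$, and $\omega=\sigma$. Then $G\le f(x^\star+\xi)+f(x^\star-\xi)$ and $R\ge\|\eta\|=\|\xi\|$, which gives (b).

*Sufficiency.* Let $\Delta(p)=\frac12\big(f(\bar x+p)+f(\bar x-p)\big)-f(\bar x)\ge0$. We first set $a=b=0$ in (19). We then average (19) over the two choices $\pm(1,1,p,p')$ of $(a,b,p,p')$. For $\|(p,p')\|\le R$, this gives

$$f(\bar x)-f(\bar x+p)+p'^TE\bar x-p^TE^T\bar y\le G \tag{20a}$$

$$\Delta(\xi)-\Delta(p)+p'^T(E\xi-\omega\eta)-p^T(E^T\eta-\omega\xi)\le G. \tag{20b}$$

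Suppose that $G\le\nu^2$ with $0<\nu\le R$. To prove $\Lambda>0$, it suffices to show that $R=O(\nu)$, with a constant that depends only on $E$, $\mu$, and the Lipschitz constant $L$ of $\nabla f$. Using (20) with $\|(p,p')\|\le\nu$, we obtain

$$\|\nabla f(\bar x)+E^T\bar y\|+\|E\bar x\|+\|A\zeta-\omega\zeta\|=O(\nu),\qquad\Delta(\xi)\le\nu^2,\qquad A:=\begin{bmatrix}0&E^T\\E&0\end{bmatrix}.$$

The projection $x'$ of $\bar x$ onto $\mathcal N(E)$ is within $O(\nu)$ of $\bar x$. If $x^\star$ is the solution nearest to $x'$, then (a) and convexity give

$$\mu\|x'-x^\star\|^2\le f(x')\le(\nabla f(x')+E^T\bar y)^T(x'-x^\star)\le O(\nu)\,\|x'-x^\star\| .$$

Hence $\|\bar x-x^\star\|=O(\nu)$. Since $\nabla f(x^\star)=0$, also $\|E^T\bar y\|=O(\nu)$, so $\operatorname{dist}(\bar z)=O(\nu)$. Moreover, $f(\bar x\pm\xi)\le2f(\bar x)+2\Delta(\xi)=O(\nu^2)$.

Let $\sigma$ be an eigenvalue of $A$ nearest to $\omega$, and let $\zeta'=(\xi',\eta')$ be the projection of $\zeta$ onto its eigenspace. The other eigenvalues differ from $\omega$ by at least half the smallest spacing of the spectrum, so $\|\zeta-\zeta'\|=O(\nu)$. The function $\sqrt f$ is Lipschitz because $\|\nabla f\|^2\le2Lf$. Thus $f(x^\star\pm\xi')=O(\nu^2)$.

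If $\sigma\ne0$, then $E^TE\xi'=\sigma^2\xi'$ and $\|\eta'\|=\|\xi'\|$, so (b) gives $\|\zeta'\|=O(\nu)$. If $\sigma=0$, then $\eta'\in\mathcal Y^\star$, and by (a) the feasible points $x^\star\pm\xi'$ are within $O(\nu)$ of $\mathcal X^\star$. In both cases every corner of $Q$ is within $O(\nu)$ of $\mathcal Z^\star$, so $R=O(\nu)$.

### G. Tightness

*The factor $N$ in (6).* Let $\mathcal L=f(x)+y^TEx$ with $f(x)=\frac12\|x\|_\infty^2$ and $E=S\operatorname{diag}(1,\dots,N)$, where $S>0$. The origin is the only saddle point.

For the unit-norm curve with components $\hat x_i=\cos(Sit)/\sqrt N$ and $\hat y_i=\sin(Sit)/\sqrt N$, the right side of (10) is $f(\hat x)-f(x)\le1/(2N)$. The trajectory from $\hat z(0)$ thus satisfies $\|z-\hat z\|^2\le t/N$, and $T\ge N/4$.

To bound $\Lambda$, homogeneity lets us consider modes with $R=1$. Suppose that $G\le1$. Inequalities (20) did not use smoothness, and $f(\bar x+p)\le2$ for $\|p\|\le1$. They give $\|\bar z\|\le3/S$ and $\|A\zeta-\omega\zeta\|\le3$.

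The eigenvalues $\pm Si$ of $A$ are simple and at least $S$ apart. So $\zeta$ is within $O(1/S)$ of a unit eigenvector, whose $x$-part has a single nonzero entry, of magnitude $1/\sqrt2$. By (20b), $G\ge\Delta(\xi)=1/4+O(1/S)$. Hence $\Lambda\ge1/5$ for large $S$, and $T\Lambda\ge N/20$. This proves Theorem 1(iii).

*The form of (8).* Given finitely many positive pairs $(c_{i1},c_{i2})$, let

$$\mathcal L=\sum_i\big(c_{i1}x_i^2+Sx_iy_i-c_{i2}y_i^2\big).$$

In the rescaled variables, the form $x_i^2+y_i^2+2\gamma_ix_iy_i$ with $\gamma_i=(c_{i1}\alpha_1-c_{i2}\alpha_2)/(S\sqrt{\alpha_1\alpha_2})$ decays exactly as $e^{-2(c_{i1}\alpha_1+c_{i2}\alpha_2)t}$. As $S\to\infty$, we get $T(\alpha)\min_i(c_{i1}\alpha_1+c_{i2}\alpha_2)\to\ln2$, uniformly for $\alpha_2/\alpha_1$ in any compact subset of $(0,\infty)$. On that range, (8) holds with the given pairs once $S$ is large.

## V. EXAMPLES

*Very little curvature can suffice.* In (3), let $q=0$, let $E$ have full column rank and distinct singular values, and let $f(x)=\max(0,c^Tx)^2$. This function vanishes on a half-space. By Corollary 1, the dynamics are globally exponentially stable exactly when no right singular vector of $E$ is orthogonal to $c$.

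*Convergence and an error bound do not suffice.* Minimize $f(x)=\sqrt{1+x^4}$ subject to $x=0$. All trajectories converge, since $f$ is strictly convex, and the norm of $\nabla\mathcal L$ bounds the distance to the saddle point up to a constant. However, (b) fails for small $\xi$, so the dynamics are not exponentially stable for any time scales.

*Constraints alone can stabilize.* Let $\mathcal L=xy$ on $[0,\infty)\times\mathbb R$, so that $\mathcal Z^\star=\{0\}\times[0,\infty)$. In the rescaled variables, trajectories rotate until they reach this ray, and $T(\alpha)=5\pi/(6\sqrt{\alpha_1\alpha_2})$. This agrees with (8) but shows neither of the saturated regimes of [10].

*Theorem 2 is specific to two time scales.* Let $f(x)=\frac12(x_1+x_2)^2$, $E=I$, and $q=0$. The direction $\xi=(1,-1)$ carries an undamped oscillation. Slowing only $y_2$ by a factor of four amounts to taking $E=\operatorname{diag}(1,1/2)$, and Corollary 1 then gives exponential stability. Coordinatewise time scales can thus remove an oscillation that no choice of $(\alpha_1,\alpha_2)$ can.

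## VI. CONCLUSION

For closed convex-concave functions in finite dimensions that have a saddle point, single-frequency modes decide both convergence and exponential stability of the PD dynamics. They determine the half-life up to a factor of order $\min(n,d)$, and this order is sharp. The two time scales change the speed, according to a concave law up to a factor of twenty, but never the stability. We have not determined the best constants in (6) and (7), or the classes of problems for which the dimension factor in (6) can be removed.
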